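# Minimax Off-Policy Evaluation from an Imperfect Model and Independent Transitions of Known Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a policy can be evaluated when logged transitions are supplemented by an imperfect parametric model. We study deterministic Lipschitz systems with a fixed horizon in dimension $d\ge3$. The system and the model have bounded volume compression, the initial density is known and bounded, and the transitions are independent, with known densities bounded above and below. For every distribution of the model's local errors, the minimax error is, up to constant factors, the root of one scalar equation. One estimator attains it without being told where or by how much the model is wrong. Simulators that choose between the model and the nearest logged transition can be polynomially worse, even if their choices are made with knowledge of the true system.

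## 1 Introduction

Model-based off-policy evaluation (OPE) can draw on two sources of information. A parametric model makes a prediction at every state, but may be wrong. In a deterministic system a logged transition is exactly right, but only at the state where it was recorded.

Gottesman et al. (2019) combine the two in a mixture-of-experts (MoE) simulator. They estimate the local error of each source, and a planner chooses a source at each step so as to minimize a bound on the return error. They prove consistency and identify better local error estimates as a direction for further work. This leaves open how much any method could gain from a model with given local errors.

Our main contribution is an answer up to constant factors, for a fixed horizon $T$, dimension $d\ge3$, and the regularity and sampling assumptions of Section 2. We define a number $\rho$ from the sample size and the distribution of the local errors at each stage. An estimator that is not told these distributions has error $O(\rho)$ (Theorem 1). Every estimator has error $\Omega(\rho)$ on some instance whose local errors are stochastically no larger (Theorem 2).

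For example, suppose there are $n$ transitions per stage. Let the model be wrong at $k+1$ stages, on at most a fraction $\alpha\ge1/n$ of the states, by at most $\varepsilon$. With $\sigma=\min\{\varepsilon,n^{-1/d}\}$, the minimax error has order

$$\alpha\,\min\Big\{\sigma,\ \Big(\frac{\sigma^2}{\alpha n^{k+1}}\Big)^{1/(2+dk)}\Big\}.\tag{1}$$

Every MoE simulator has worst-case error $\Omega(\alpha\sigma)$ for large $n$ (Theorem 3). Better error estimates and better planners therefore cannot close the gap. Our estimator closes it by using the rare chains of logged transitions that fit together much more tightly than nearest neighbors do.

## 2 Background and Notation

States lie in $\mathcal X=[0,1]^d$ with the Euclidean metric, and stages are $t=0,\dots,T$. Fix a deterministic evaluation policy. Let $F_t(x)\in\mathcal X$ and $R_t(x)\in\mathbb R$ be the next state and the discounted reward under the action it prescribes. Its value is

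$$v=\mathbb E\sum_{t=0}^TR_t(x_t),\qquad x_0\sim p_0,\quad x_{t+1}=F_t(x_t).$$

The parametric model $(\hat F_t,\hat R_t)$ is fixed before the data are drawn. By convention $F_T=\hat F_T=\mathrm{id}$. Fix constants $L>1$ and $\kappa>1$.

**Assumption 1 (Lipschitz continuity).** The maps $F_t,\hat F_t:\mathcal X\to\mathcal X$ and $R_t,\hat R_t$ are $L$-Lipschitz.

**Assumption 2 (Bounded compression).** The density $p_0$ is at most $\kappa$. For $F\in\{F_t,\hat F_t\}$ and every Borel set $E$, $\operatorname{vol}F^{-1}(E)\le\kappa\operatorname{vol}E$.

**Assumption 3 (Data).** At each stage we observe $n\ge3$ transitions $(X,F_t(X),R_t(X))$. All starting states are independent, and those of stage $t$ have density $\mu_t\in[1/\kappa,\kappa]$. The estimator knows $p_0$, the $\mu_t$, $L$ and the parametric model.

Thus $n$ counts the logged transitions whose action agrees with the evaluation policy. An *instance* $\mathcal M$ is a system, a model and densities satisfying these assumptions. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,T,L,\kappa$.

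The *local error* of the model is the $2L$-Lipschitz function

$$e_t(x)=\max\{|F_t(x)-\hat F_t(x)|,\ |R_t(x)-\hat R_t(x)|\}.$$

Put $N_t(y)=\operatorname{vol}\{e_t>y\}$ and $\varepsilon_t(\alpha)=\inf\{y\ge0:N_t(y)\le\alpha\}$. Then $\varepsilon_t(\alpha)>y$ exactly when $\alpha<N_t(y)$. Finally, let $\delta=n^{-1/d}$ and $\sigma_t(\alpha)=\min\{\varepsilon_t(\alpha),\delta\}$.

## 3 Related Work

Fonteneau et al. (2010) evaluate a policy by stitching nearby transitions, with a bias bound proportional to the sample spacing. Giegrich et al. (2023) prove consistency of a related resampling method, and Tang et al. (2020) derive value intervals from Lipschitz constraints. The bound of Gottesman et al. (2019), which builds on Asadi et al. (2018), sums the local errors along a trajectory. These works do not give the minimax error of a combination of model and data. For bandits, switching between two estimators was studied by Wang et al. (2017), and Ma et al. (2021) proved it minimax optimal in the multi-armed case.

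With $T=0$ and an uninformative model, our problem is Monte Carlo integration of a Lipschitz function. Its optimal rate is $n^{-1/2-1/d}$ (Bakhvalov, 1959), which Leluc et al. (2023) attain from independent samples. Formula (1) recovers this rate. Minimax analysis around a given pilot model appears in Balakrishnan et al. (2023) and, with added smoothness, in Bonvini et al. (2024). They treat single-stage functionals and summarize the pilot's error by a norm.

Several of our tools are borrowed. The telescoping identity (5) underlies doubly robust OPE (Jiang and Li, 2016; Thomas and Brunskill, 2016). Passing weights through cells resembles marginalized importance sampling (Xie et al., 2019). U-statistics at a resolution finer than the sample spacing, and lower bounds from correlated signs on small cells, come from Robins et al. (2008, 2009). Their observations are noisy. Ours are exact, so our lower bound hides the signs behind a multiscale perturbation of the reward function itself.

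## 4 Method

We first define the target rate and then construct an estimator that attains it. The estimator splits each stage's data into three folds of size $m=\lfloor n/3\rfloor$. Fold 1 selects a scalar $r$, fold 2 repairs the model, and fold 3 estimates the remaining error.

### 4.1 Measuring the cost of a plan

A *plan* is a pair $(t,S)$ with $S\subseteq\{0,\dots,t-1\}$. It uses logged transitions at the stages in $S\cup\{t\}$ and the parametric model at the other stages before $t$. With $k=|S|$, define

$$H_k(u,r)=\Big(\frac{u^2}{r\,n^{k+1}}\Big)^{1/(1+dk)},\qquad H_k(u,0)=\infty,$$

$$B_{t,S}(r)=\int_0^1\min\Big\{\sigma_t(\alpha),\ \min_{s\in S}\varepsilon_s(\alpha),\ H_k(\sigma_t(\alpha),r)\Big\}\,d\alpha.\tag{2}$$

An empty minimum is $\infty$. The function $B=\max_{t,S}B_{t,S}$ is continuous and nonincreasing on $[0,\infty)$. We define $\rho=\rho(\mathcal M)$ as the unique solution of

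$$B(\rho)=\rho.\tag{3}$$

To interpret (2), join transitions only when they meet in a common cell of side $h\le\delta$. About $n(nh^d)^k$ chains then complete the plan. Correcting a residual of size $u$ costs bias $h$ and variance $u^2/(n^{k+1}h^{dk})$ per unit volume. At $h=H_k(u,r)$, the variance is $r$ times the bias. The other entries of the minimum give the cost of omitting the correction.

We also need a second expression for (2). Let $\tau(y)=\max\{y,(rn^{k+1}y^{1+dk})^{1/2}\}$. Integrating over level sets gives

$$B_{t,S}(r)=\int_{\{y>0:\ \tau(y)<\delta\}}\min\Big\{N_t(\tau(y)),\ \min_{s\in S}N_s(y)\Big\}\,dy.\tag{4}$$

### 4.2 Repairing the parametric model

Let $g$ be a scalar coordinate of $(F_t,R_t)$, with parametric prediction $\hat g$. Using the stage-$t$ states $X_i$ of fold 2, let $\bar g(x)$ be the point nearest to $\hat g(x)$ in the interval

$$\Big[\max_i\big(g(X_i)-L|x-X_i|\big),\ \min_i\big(g(X_i)+L|x-X_i|\big)\Big].$$

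This interval contains $g(x)$ and has length at most $2LD_t(x)$, where $D_t(x)=\min_i|x-X_i|$. The function $\bar g$ lies between $g$ and $\hat g$. It is a median of three $L$-Lipschitz functions and is therefore $L$-Lipschitz. Since $\mathbb P(D_t(x)>y)\le e^{-cmy^d}$, we have $\mathbb ED_t(x)^2\lesssim\delta^2$ for every $x$.

Let $\bar V_{T+1}=0$ and $\bar V_t=\bar R_t+\bar V_{t+1}\circ\bar F_t$. These functions have Lipschitz constant at most $L_V=L\sum_{i=0}^T(\sqrt dL)^i$. Set $\Lambda=2\sqrt dL(1+L_V)$ and

$$\varphi_t=\Lambda^{-1}\big(R_t+\bar V_{t+1}\circ F_t-\bar V_t\big).$$

The residual $\varphi_t$ is 1-Lipschitz, satisfies $|\varphi_t|\le\min\{e_t,D_t\}$, and is observed at every logged state of stage $t$. Telescoping gives

$$v=\int p_0\bar V_0+\Lambda\sum_{t=0}^T\mathbb E\varphi_t(x_t).\tag{5}$$

### 4.3 Estimating the remaining error

For a plan $(t,S)$, define operators on functions by

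$$P_sg=\begin{cases}g\circ F_s-g\circ\hat F_s,&s\in S,\\ g\circ\hat F_s,&s\notin S.\end{cases}$$

Writing each true step as a model step plus a difference yields

$$\mathbb E\varphi_t(x_t)=\sum_{S}I_{t,S},\qquad I_{t,S}=\int p_0\,P_0\cdots P_{t-1}\varphi_t.\tag{6}$$

**Layers.** Let $u_j=2^{-j}\delta$ for $j\ge0$. Let $\chi_j$ be the piecewise linear hat functions with nodes $u_j$, with $\chi_0=1$ on $[\delta,\infty)$. The layers $\varphi_{t,j}=\varphi_t\,\chi_j(|\varphi_t|)$ are 3-Lipschitz and sum to $\varphi_t$. Layer $j$ vanishes unless $u_j/2<|\varphi_t|<2u_j$, with no upper limit when $j=0$.

Put $K=4L\sqrt d\sum_{i=0}^TL^i$. Given $r\ge0$, call layer $j$ *active* for the plan if $KH_k(u_j,r)\le u_j$. In that case let $h=h_j$ be the largest power of two not exceeding $H_k(u_j,r)$. Let $Q_h(x)$ be the dyadic cell of side $h$ containing $x$.

**Stitching.** With the states $X_{s,i}$ of fold 3, define

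$$\tilde\Pi_sg(x)=\frac1{mh^d}\sum_{i:\,X_{s,i}\in Q_h(x)}\frac{g(X_{s,i})}{\mu_s(X_{s,i})}.$$

Its expectation is the average $\Pi g(x)$ of $g$ over $Q_h(x)$. Put

$$\tilde P_sg=\begin{cases}\tilde\Pi_s\big(\mathbf 1\{e_s>Kh\}\,P_sg\big),&s\in S,\\ P_sg,&s\notin S.\end{cases}$$

The indicator selects an expert locally: a logged transition overrides the model only if the model's error there exceeds $Kh$. It is evaluated only at logged states, where $e_s$ is observed exactly. The estimator is

$$\hat I_{t,S}=\sum_{j\text{ active}}\int p_0\,\tilde P_0\cdots\tilde P_{t-1}\tilde\Pi_t\varphi_{t,j},\qquad \hat v_r=\int p_0\bar V_0+\Lambda\sum_{t,S}\hat I_{t,S},$$

where the $j$th summand uses $h=h_j$. Each logged state belongs to at most two layers, so only finitely many summands are nonzero.

**Lemma 1.** *Under Assumptions 1–3, for every fixed $r\ge0$ and every plan,*

$$\mathbb E|\hat I_{t,S}-I_{t,S}|\lesssim B_{t,S}(r)+\sqrt{rB_{t,S}(r)}.$$

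*Proof.* See Appendix A.

### 4.4 Choosing $r$

Let $\hat N_t(y)$ be the fraction of stage-$t$ transitions in fold 1 with $e_t>y$. Define $\hat B$ by substituting the $\hat N_t$ for the $N_t$ in (4), and let $\hat r$ solve $\hat B(\hat r)=\hat r$.

**Lemma 2.** *Under Assumptions 1–3, $\mathbb E[\hat r+B(\hat r)]\lesssim\rho$.*

*Proof.* See Appendix B.

**Theorem 1.** *For every instance $\mathcal M$ satisfying Assumptions 1–3,*

$$\mathbb E|\hat v_{\hat r}-v|\lesssim\rho(\mathcal M).$$

*Proof.* Condition on fold 1 and apply Lemma 1 to each of the fewer than $2^{T+1}$ plans. By (5) and (6), the conditional expected error is $\lesssim B(\hat r)+\hat r$. Now apply Lemma 2. ∎

### 4.5 Optimality of the estimator

Let $\mathcal C(\mathcal M)$ consist of all instances, with the same $d,T,L,\kappa$, whose error tails satisfy $N'_t(y)\le N_t(y)$ for all $t$ and $y$.

**Theorem 2.** *Let $d\ge3$. For every instance $\mathcal M$ satisfying Assumptions 1–3,*

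$$\inf_{\hat v}\ \sup_{\mathcal C(\mathcal M)}\ \mathbb E|\hat v-v|\asymp\rho(\mathcal M).$$

*The lower bound already holds on the members of $\mathcal C(\mathcal M)$ with $\hat F_t=\mathrm{id}$, $\hat R_t=0$, and uniform $p_0$ and $\mu_t$.*

The upper bound follows from Theorem 1, since (4) makes $\rho$ monotone in the tails. Appendix C proves the lower bound. Its hard instances assign a sign to each small cell at each stage of a plan, and their value depends on the product of these signs. A cell reveals nothing about the product unless it is sampled at every one of those stages.

## 5 Demonstrations in Synthetic Domains

### 5.1 A model that is wrong on part of the space

Fix $k+1$ stages, where $0\le k\le T$, and numbers $\alpha\in[1/n,1]$ and $\varepsilon>0$. Let $\mathcal K$ be the class of instances in which $e_t\le\varepsilon$ and $\operatorname{vol}\{e_t>0\}\le\alpha$ at those stages, and $e_t=0$ at the others. Write $\sigma=\min\{\varepsilon,\delta\}$ and $C=[0,\alpha^{1/d}]^d$.

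**Corollary 1.** *For $d\ge3$, the minimax error over $\mathcal K$ has the order given in (1).*

*Proof.* Insert the step functions $\varepsilon\mathbf 1_{[0,\alpha)}$ into (2) at the chosen stages. A plan that uses any other stage contributes zero. A plan within the chosen stages, with $|S|=k'\le k$, has fixed point

$$\alpha\min\Big\{\sigma,\ \delta\Big(\frac{\sigma^2}{\delta^2\alpha n}\Big)^{1/(2+dk')}\Big\}.$$

This is nondecreasing in $k'$ and equals (1) at $k'=k$. Theorem 1 gives the upper bound.

For the lower bound, take identity dynamics, modeled exactly, and reward error $\min\{\sigma,\operatorname{dist}(x,\mathbb R^d\setminus C)\}$ at the chosen stages. The error is at least $\sigma/4$ on a set of volume $2^{-d}\alpha$. The same calculation shows that $\rho(\mathcal M)$ is at least a constant times (1). Since $\mathcal C(\mathcal M)\subseteq\mathcal K$, Theorem 2 applies. ∎

A uniformly accurate model ($\alpha=1$, $k=T\ge1$) thus has three regimes.

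| Model error | Minimax error | Meaning |
|---|---|---|
| $\varepsilon\le n^{-\frac{T+1}{dT}}$ | $\varepsilon$ | The data do not improve the rate. |
| $n^{-\frac{T+1}{dT}}\ll\varepsilon\ll n^{-\frac1d}$ | $(\varepsilon^2/n^{T+1})^{\frac1{2+dT}}$ | The combination beats each source alone. |
| $\varepsilon\ge n^{-\frac1d}$ | $n^{-\frac1d-\frac1{2+dT}}$ | The model does not improve the rate. |

### 5.2 A limit on switching between experts

A *switching simulator* starts from $x_0\sim p_0$. At each stage it takes the next state and reward either from the parametric model or from that stage's nearest logged transition. It reports an average of the resulting returns. We allow its choices to depend on anything, including the true system. This covers the greedy and tree-search simulators of Gottesman et al. (2019), with estimated or true local errors.

**Theorem 3.** *For $n$ larger than a constant, $\mathcal K$ contains an instance on which every switching simulator has $\mathbb E|\hat v-v|\gtrsim\alpha\sigma$.*

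*Proof.* See Appendix D.

For $\alpha=1$ and $\varepsilon\ge\delta$, this exceeds the minimax error by a factor of order $n^{1/(2+dk)}$. If the model is wrong at a single stage, the factor is $\sqrt n$.

## 6 Discussion

Under our assumptions, the distributions of a model's local errors determine its worst-case usefulness for OPE. Attaining the optimum requires those errors only at logged states. The lower bound also limits what can be gained: the extra exponent $1/(2+dk)$ shrinks as the model fails at more stages.

The constants can grow rapidly with $T$, and we treat integrals of known functions against $p_0$ as exact. Theorem 2 takes a worst case over systems and models, and its hard systems are stage-dependent. A particular model may be more useful than $\rho$ indicates. We do not cover unknown sampling densities, a fixed initial state or stochastic transitions. Nor do we cover logged trajectories that follow the evaluation policy for several consecutive steps, which supply chains that need no stitching. The condition $d\ge3$ is used only for the lower bound, in (12).

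## References

- Asadi, Misra and Littman (2018). Lipschitz continuity in model-based reinforcement learning. ICML.
- Bakhvalov (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity*, 2015.
- Balakrishnan, Kennedy and Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv preprint.
- Bonvini, Kennedy, Dukes and Balakrishnan (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
- Fonteneau, Murphy, Wehenkel and Ernst (2010). Model-free Monte Carlo-like policy evaluation. AISTATS.
- Giegrich, Oomen and Reisinger (2023). K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.
- Gottesman, Liu, Sussex, Brunskill and Doshi-Velez (2019). Combining parametric and nonparametric models for off-policy evaluation. ICML. arXiv:1905.05787.
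- Jiang and Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. ICML.
- Leluc, Portier, Segers and Zhuman (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.
- Ma, Zhu, Jiao and Wainwright (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
- Robins, Li, Tchetgen and van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Statist.*
- Tang, Feng, Zhang, Peng and Liu (2020). Off-policy interval estimation with Lipschitz value iteration. arXiv:2010.15392.
- Thomas and Brunskill (2016). Data-efficient off-policy policy evaluation for reinforcement learning. ICML.
- Wang, Agarwal and Dudík (2017). Optimal and adaptive off-policy evaluation in contextual bandits. ICML.
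- Xie, Ma and Wang (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. NeurIPS.

## Appendix A: Proof of Lemma 1

Fix $(t,S)$ and $r$. Abbreviate $\varphi=\varphi_t$, $\varphi_j=\varphi_{t,j}$, $H(u)=H_k(u,r)$ and $S^+=S\cup\{t\}$.

**Branches.** For $U\subseteq S$, let $x^U$ be the trajectory from $x_0$ that uses $F_s$ for $s\in U$ and $\hat F_s$ otherwise. Define the following functions of $x_0$:

$$\bar e_s=\max_Ue_s(x_s^U),\quad \bar e_S=\min_{s\in S}\bar e_s,\quad \bar\sigma=\min\{\bar e_t,\delta\},\quad W=\min\{\bar\sigma,\bar e_S,H(\bar\sigma)\}.$$

Each $x_s^U$ has density at most $\kappa^{T+1}$, so $\mathbb P(\bar e_s>y)\lesssim N_s(y)$. The event $W>y$ requires $\tau(y)<\delta$, $\bar e_t>\tau(y)$, and $\bar e_s>y$ for all $s\in S$. Hence (4) gives $\mathbb EW\lesssim B_{t,S}(r)$.

Say that a point $x$ has *type* $j$ if $u_j/4<|\varphi(x)|<4u_j$, with no upper limit for $j=0$. A point has at most four types. Let $\mathcal T(x_0)$ contain every $j\ge1$ that is a type of some $x_t^U$, and let it contain $0$ if $\bar e_t>\delta/4$. This last condition does not involve the data, and it holds whenever some $x_t^U$ has type $0$.

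The set $\mathcal T(x_0)$ has bounded size. Its members satisfy $u_j\le4\bar\sigma$, because $|\varphi|\le e_t$. With $w_j=\min\{u_j,\bar e_S,H(u_j)\}$, it follows that

$$\mathbb E\sum_{j\in\mathcal T(x_0)}w_j\lesssim\mathbb EW\lesssim B_{t,S}(r).\tag{7}$$

**Bias of inactive layers.** Put

$$I_j(x_0)=P_0\cdots P_{t-1}\varphi_j(x_0)=\sum_U(-1)^{|S\setminus U|}\varphi_j(x_t^U).$$

This vanishes unless $j\in\mathcal T(x_0)$. For $s\in S$, pair each $U\not\ni s$ with $U\cup\{s\}$. The two branches agree through stage $s$, separate by at most $\bar e_s$, and then apply the same Lipschitz maps. Thus $|I_j|\lesssim\bar e_S$.

If $j$ is inactive, then $u_j<KH(u_j)$. For $j\ge1$ we obtain $|I_j|\lesssim\min\{u_j,\bar e_S\}\lesssim w_j$. For $j=0$ we have $|I_0|\lesssim\min\{\sum_UD_t(x_t^U),\bar e_S\}$, whose mean over fold 2 is $\lesssim\min\{\delta,\bar e_S\}\lesssim w_0$.

**Bias of active layers.** Condition on fold 2 and let $h=h_j$. The stages are independent, so the $j$th summand of $\hat I_{t,S}$ has mean $\int p_0\bar I_j$. Here $\bar I_j=\bar P_0\cdots\bar P_{t-1}\Pi\varphi_j$, and $\bar P_s$ is $\tilde P_s$ with $\Pi$ in place of $\tilde\Pi_s$.

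If $g$ has bounded Lipschitz constant and $s\in S$, then

$$(\bar P_s-P_s)g=(\Pi-\mathrm{id})P_sg-\Pi\big(\mathbf 1\{e_s\le Kh\}P_sg\big)$$

is uniformly $O(h)$. So is $(\Pi-\mathrm{id})\varphi_j$. Each $P_s$ multiplies Lipschitz constants by at most $2L$, and each $\bar P_s$ multiplies supremum norms by at most 2. Telescoping, with the barred operators on the left, gives $|\bar I_j-I_j|\lesssim h$.

To localize this bound, define a *perturbed branch* $U$. It applies the same maps as $x^U$, but at each $s\in S^+$ it first moves to a uniform point $z_s$ of its current cell. Let $G$ indicate that $e_s(z_s)>Kh$ for all $s\in S$. Then

$$\bar I_j(x_0)=\sum_U(-1)^{|S\setminus U|}\,\mathbb E_U[G\varphi_j(z_t)\mid x_0].$$

By the choice of $K$, we always have $|z_s-x_s^U|\le Kh/(4L)<u_j/4$. Since $e_s$ is $2L$-Lipschitz and $\varphi$ is 1-Lipschitz,

$$G\varphi_j(z_t)\ne0\quad\Longrightarrow\quad j\in\mathcal T(x_0)\ \text{ and }\ \bar e_S>h.\tag{8}$$

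If $j\notin\mathcal T(x_0)$, both $\bar I_j$ and $I_j$ vanish. If $\bar e_S\le h$, then $\bar I_j=0$ and $|I_j|\lesssim\bar e_S$. In all cases,

$$|\bar I_j-I_j|\lesssim\mathbf 1\{j\in\mathcal T(x_0)\}\min\{h,\bar e_S\}\le\mathbf 1\{j\in\mathcal T(x_0)\}\,w_j.$$

Summing over all layers and using (7), the absolute conditional bias has mean $\lesssim B_{t,S}(r)$.

**Variance.** Again condition on fold 2. Let $p_{U,j}$ be the joint density of $z=(z_s)_{s\in S^+}$ along perturbed branch $U$, with $x_0\sim p_0$. Expanding the operators shows that $\hat I_{t,S}$ is the average of $\Psi=\sum_{j\text{ active}}\Psi_j$ over all $m^{k+1}$ choices of one fold-3 state per stage in $S^+$, where

$$\Psi_j(z)=\sum_U(-1)^{|S\setminus U|}\frac{p_{U,j}(z)\,G\,\varphi_j(z_t)}{\prod_{s\in S^+}\mu_s(z_s)}.$$

Group pairs of choices by the set $A$ of stages at which they coincide. With $z$ drawn from $\prod_s\mu_s$, this gives

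$$\operatorname{Var}\hat I_{t,S}\le\sum_{\emptyset\ne A\subseteq S^+}m^{-|A|}\,\mathbb E\big(\mathbb E[\Psi\mid z_A]\big)^2.$$

Writing $p^A_{U,j}$ for the marginal density of $z_A$,

$$\mathbb E[\Psi_j\mid z_A]=\sum_U(-1)^{|S\setminus U|}\frac{p^A_{U,j}(z_A)\,\mathbb E_U[G\varphi_j(z_t)\mid z_A]}{\prod_{s\in A}\mu_s(z_s)}.$$

Two facts control this expression.

1. For given $z_A$, it is nonzero for at most $2^{k+2}$ values of $j$. Indeed, let $s=\max A$. The distance bound behind (8) forces one of the unperturbed branches started from $z_s$ at stage $s$ to end at a point of type $j$.
2. We have $p^A_{U,j}\lesssim h_j^{-d(|A|-1)}$. The first coordinate has bounded density, by Assumption 2 and because cell averaging preserves density bounds. Each later coordinate has conditional density at most $h_j^{-d}$.

Apply Cauchy–Schwarz to the sums over $j$ and $U$, and Jensen's inequality to the conditional expectation. Since $nh_j^d\le1$ and $n^{k+1}h_j^{1+dk}\asymp u_j^2/r$,

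$$\operatorname{Var}\hat I_{t,S}\lesssim\sum_{j\text{ active}}\sum_U\frac{\mathbb E_U[G\varphi_j(z_t)^2]}{n(nh_j^d)^k}\lesssim r\sum_{j\text{ active}}\sum_U\frac{h_j}{u_j^2}\,\mathbb E_U[G\varphi_j(z_t)^2].$$

By (8), each integrand is supported where $j\in\mathcal T(x_0)$ and $h_j\le w_j$. For $j\ge1$ we have $\varphi_j^2\le4u_j^2$. For $j=0$ we have $\varphi_0(z_t)^2\le D_t(z_t)^2$, which has mean $\lesssim u_0^2$ over fold 2. In that case neither the perturbed branch nor the supporting event depends on fold 2. By (7), the conditional variance has mean $\lesssim rB_{t,S}(r)$. Together with the bias bound, this proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Since $\hat B$ is nonincreasing, $\hat r\le\max\{\rho,\hat B(\rho)\}$. Also $\mathbb E\hat N_s\le\kappa N_s$, so (4) gives $\mathbb E\hat B(\rho)\le\kappa\sum_{t,S}B_{t,S}(\rho)\lesssim\rho$. Hence $\mathbb E\hat r\lesssim\rho$.

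Next, let

$$Z=\max\Big\{1,\ \max_s\sup_y\frac{N_s(y)}{\hat N_s(y)+1/m}\Big\}.$$

By the quantile transform and $\mu_s\ge1/\kappa$, each supremum is stochastically bounded by $\kappa\max_{i\le m+1}mU_{(i)}/i$. Here the $U_{(i)}$ are the order statistics of $m$ uniform variables, and $U_{(m+1)}=1$. The binomial Chernoff bound gives $\mathbb P(mU_{(i)}>zi)\le e^{-zi/8}$ for $z\ge2$. Thus $\mathbb EZ\lesssim1$.

The inequality $\min\{u,H_0(u,\rho)\}\ge u-\rho n$ gives

$$\rho\ge B_{t,\emptyset}(\rho)\ge\int_0^{1/n}\sigma_t-\rho.$$

As $\sigma_t$ is nonincreasing, it follows that

$$\int_0^\delta\min\{N_t(y),1/m\}\,dy=\int_0^{1/m}\sigma_t\lesssim\rho.$$

The integrand of (4) is at most $N_t(y)$. It is also at most $Z$ times the sum of its empirical version and $1/m$. Therefore $B(r)\lesssim Z(\hat B(r)+\rho)$ for all $r$ simultaneously. If $\hat r<\rho$, this gives $B(\hat r)\lesssim Z\rho$. Otherwise $B(\hat r)\le B(\rho)=\rho$. Taking expectations completes the proof. ∎

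## Appendix C: Proof of the Lower Bound in Theorem 2

All instances below have $\hat F_s=\mathrm{id}$, $\hat R_s=0$ and uniform densities. Unless specified otherwise, $F_s=\mathrm{id}$ and $R_s=0$. The symbols $e_s,N_s,\varepsilon_s,\sigma_s$ refer to the given instance $\mathcal M$. Write $\mathcal R$ for the minimax error over the members of $\mathcal C(\mathcal M)$ with this model and these densities.

Assume $\rho>0$, and fix a plan with $B_{t,S}(\rho)=\rho$. Let $b(\alpha)$ be its integrand in (2). Then $b$ is nonincreasing, and

$$\int_0^1b=\rho,\qquad b\le\sigma_t,\qquad b\le\varepsilon_s\ \ (s\in S),\qquad n^{k+1}b^{1+dk}\le\sigma_t^2/\rho.\tag{9}$$

### C.1 Errors on sets that the data miss

We first show that

$$\mathcal R\gtrsim\int_0^{1/n}\sigma_t.\tag{10}$$

Let $\alpha_1=1/(2n)$. Suppose $g\ge0$ is 1-Lipschitz, is nonzero on volume at most $\alpha_1$, and satisfies $\operatorname{vol}\{g>y\}\le N_t(y)$ for all $y$. The instances $R_t=0$ and $R_t=g$ produce identical data with probability at least $1/2$. Hence $\mathcal R\ge\frac14\int g$. Two such functions are

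$$g_1=\frac{\min\{\delta,(e_t-\varepsilon_t(\alpha_1))_+\}}{2L},\qquad g_2(x)=\min\big\{\sigma_t(\alpha_1),\ \operatorname{dist}(x,\mathbb R^d\setminus[0,\alpha_1^{1/d}]^d)\big\}.$$

We have $\int g_2\gtrsim\alpha_1\sigma_t(\alpha_1)$ and $\int_0^{\alpha_1}\sigma_t\le2L\int g_1+\alpha_1\sigma_t(\alpha_1)$. Since $\sigma_t$ is nonincreasing, (10) follows.

### C.2 The hard instances

Let $A_0\ge8^d$ be a constant, to be chosen last. For $i\ge1$, consider the cube $C_i=[2^{-i},2^{1-i}]^d$ of volume $a_i=2^{-id}$. Keep the indices with $a_i\ge A_0/n$ and $b(2a_i)>0$. Let $h_i$ and $\ell_i$ be the largest powers of two not exceeding $b(2a_i)$ and $\sigma_t(2a_i)$, respectively. Then $h_i\le\ell_i\le\delta\le2^{-i}/8$.

Put $\Theta=\sum_ia_ih_i$. Comparing $b$ with its endpoint values on the intervals $[2a_{i+1},2a_i]$ gives

$$\Theta\le\rho\lesssim\Theta+A_0\int_0^{1/n}\sigma_t.$$

By (10), it remains to prove $\mathcal R\gtrsim\Theta$, and we may assume $\Theta>0$.

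The *core* of $C_i$ is the concentric cube with half its side. Divide it into cells $Q$ of side $h_i$ and center $c_Q$. Draw independent uniform signs $\theta_{Q,s}$ for all cells and all $s\in S$. Under hypothesis $\omega\in\{-1,1\}$, set

$$\theta_{Q,*}=\omega\prod_{s\in S}\theta_{Q,s}.$$

**Transitions.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac14,\frac14]^d$ and has compact support in $(-\frac12,\frac12)^d$. With $\mathbf e_1$ the first coordinate vector, put

$$\Gamma_\theta(u)=u-\frac{\eta\theta}{1+\eta\theta}\,u_1\psi(u)\,\mathbf e_1.$$

For $s\in S$ and $x\in Q$, let $F_s(x)=c_Q+h_i\Gamma_{\theta_{Q,s}}((x-c_Q)/h_i)$. Elsewhere $F_s$ is the identity.

The map $F_s-\mathrm{id}$ has Lipschitz constant $O(\eta)$. For a small constant $\eta>0$, therefore, $F_s$ satisfies Assumptions 1 and 2 and maps each cell bijectively onto itself. It moves points of $C_i$ by at most $h_i$.

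We also require $(1+\eta)^T\le2$. Then the successive preimages of $c_Q+h_i[-\frac18,\frac18]^d$ stay in the region where $\psi=1$. There each map divides the first local coordinate by $1+\eta\theta_{Q,s}$. Consequently $x_t$ has density $\prod_{s\in S}(1+\eta\theta_{Q,s})$ on that central cube.

**Rewards.** Fix a smooth $\zeta$ with $\int\zeta=0$ that equals 1 on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. For each level $j\ge0$, divide the core of $C_i$ into cubes $q$ of side $\ell_q=2^{-j}\ell_i$ and center $c_q$. Give each an independent coefficient $\xi_q$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. On $C_i$, define

$$R_t(x)=c_2h_i\sum_Q\theta_{Q,*}\,\psi\Big(\frac{4(x-c_Q)}{h_i}\Big)+c_1\sum_{j\ge0}2^{-j/4}\sum_{q\text{ of level }j}\ell_q\,\xi_q\,\zeta\Big(\frac{x-c_q}{\ell_q}\Big).$$

Call the first term the *signal* and the second the *mask*. Both are supported in the interior of $C_i$. At most $3^d$ bumps of each level overlap, and $\sum_j2^{-j/4}<\infty$. For a small constant $c_1$ and any $0<c_2\le c_1$, the function $R_t$ is thus 1-Lipschitz, with $|R_t|\le\ell_i$ on $C_i$.

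**Membership in $\mathcal C(\mathcal M)$.** By (9), the local error on $C_i$ at any stage $s$ is at most $\varepsilon_s(2a_i)$. Suppose it exceeds $y$ somewhere, and let $i$ be the least index at which it does. Then it exceeds $y$ on volume at most $\sum_{i'\ge i}a_{i'}\le2a_i<N_s(y)$, as required.

### C.3 The values are separated

The signal in $Q$ contributes

$$\omega\,c_2h_i^{1+d}4^{-d}\Big(\int\psi\Big)\prod_{s\in S}\theta_{Q,s}(1+\eta\theta_{Q,s})$$

to $v$. Given $\omega$, these contributions are independent, and each product has mean $\eta^k$. The mask is independent of the signs and has mean zero. Hence

$$\mathbb E_\omega v=\omega c_3\Theta,\qquad c_3=c_2\eta^k8^{-d}\int\psi.$$

The signal contributes variance $\lesssim\sum_ia_ih_i^{2+d}$.

For the mask, condition on the signs and write $\zeta_q=\zeta((\cdot-c_q)/\ell_q)$. Since $\int\zeta_q=0$,

$$|\mathbb E\zeta_q(x_t)|=|\mathbb E[\zeta_q(x_t)-\zeta_q(x_0)]|\lesssim(h_i/\ell_q)\,\ell_q^d.$$

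Here we used that $x_t$ stays in the cell of $x_0$ and has bounded density. The mask therefore contributes variance $\lesssim\sum_i\sum_{q\subset C_i}h_i^2\ell_q^{2d}\lesssim\sum_ia_ih_i^2\ell_i^d$. As $h_i^d\le\ell_i^d\le1/n\le a_i/A_0$,

$$\operatorname{Var}_\omega v\lesssim\Theta^2/A_0,\tag{11}$$

with a constant independent of $A_0$.

### C.4 The data do not separate the hypotheses

Call a cell *complete* if it contains a logged state from every stage in $S$. A cell in $C_i$ is complete with probability at most $(nh_i^d)^k$, independently of the stage-$t$ states.

For a stage-$t$ state $X$ in the core of $C_i$, consider the cubes $q\ni X$. Let $q(X)$ be the one of least level $j(X)$ whose concentric triple contains no other stage-$t$ state. It exists almost surely. Its bump equals 1 at $X$ and vanishes at all other stage-$t$ states, so we call $\xi_{q(X)}$ the *private coefficient* of $X$.

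Since $n\ell_i^d\le1$, a union bound gives $\mathbb P(j(X)\ge j\mid X)\le6^d2^{-jd}$. For $d\ge3$, therefore,

$$\mathbb E\big[2^{5j(X)/2}\mid X\big]\le6^d\sum_{j\ge0}2^{(5/2-d)j}\lesssim1.\tag{12}$$

Give the estimator the following information, denoted $\Xi$:

- all logged starting states;
- each $\theta_{Q,s}$ for which $Q$ contains a stage-$s$ state;
- $\theta_{Q,*}$ for every incomplete cell;
- all coefficients $\xi_q$ that are not private.

In an incomplete cell, an unseen sign makes $\theta_{Q,*}$ uniform and independent of the seen signs. The law of $\Xi$ is therefore the same under both hypotheses.

All next states are determined by $\Xi$. All rewards are determined by $\Xi$ and the numbers $\xi_{q(X)}+\omega\beta_X$, one for each stage-$t$ state $X$ in a core. Here $\beta_X$ is a function of $\Xi$ that vanishes unless $X$ lies in a complete cell, and

$$|\beta_X|\le\frac{c_2h_i}{c_1\ell_i}\,2^{5j(X)/4}.$$

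Given $\Xi$, the private coefficients are independent and retain their original density. Its square root $f$ is absolutely continuous on $\mathbb R$, with $\|f'\|_2^2=\pi^2/4$. Thus $\|f(\cdot-\beta)-f(\cdot+\beta)\|_2^2\le\pi^2\beta^2$.

Squared Hellinger distance is subadditive over products and bounds squared total variation. By Jensen's inequality, (12) and (9), the two laws of the data satisfy

$$\mathrm{TV}^2\le\pi^2\,\mathbb E\sum_X\beta_X^2\lesssim\frac{c_2^2}{c_1^2}\sum_ina_i(nh_i^d)^k\frac{h_i^2}{\ell_i^2}\lesssim\frac{c_2^2}{c_1^2}\cdot\frac\Theta\rho\le\frac{c_2^2}{c_1^2}.$$

The constants do not depend on $A_0$. Choose $c_2$ so that $\mathrm{TV}\le1/2$. Then use (11) and Chebyshev's inequality to choose $A_0$ so that $\omega v\ge c_3\Theta/2$ with probability at least $7/8$.

Draw $\omega$ uniformly. Every test of $\omega$ errs with probability at least $1/4$, so every estimator has $\omega\hat v\le0$ with probability at least $1/4$. It follows that $|\hat v-v|\ge c_3\Theta/2$ with probability at least $1/8$. Hence $\mathcal R\gtrsim\Theta$. ∎

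## Appendix D: Proof of Theorem 3

Let $t$ be one of the chosen stages. Take uniform $\mu_s$, let $F_s=\hat F_s=\mathrm{id}$, and set true and modeled rewards to zero at all stages other than $t$. Put $\ell=1/\lceil8/\sigma\rceil$ and $\beta=1-1/\kappa$.

Let $\mathcal Z$ be the set of points whose first coordinate, divided by $\ell$, has fractional part outside $(0,\beta)$. Let $p_0$ be uniform on $\mathcal Z\cap\mathcal X$, so that its density is $\kappa$ there. With $C$ as in Section 5.1, define

$$\hat R_t(x)=\min\{\ell,\operatorname{dist}(x,\mathbb R^d\setminus C)\},\qquad R_t(x)=\min\{\hat R_t(x),\operatorname{dist}(x,\mathcal Z)\}.$$

This instance belongs to $\mathcal K$ and has $v=0$. Every simulated reward is nonnegative.

Let $C^\circ$ be the concentric cube with half the side of $C$, and let $E=\{x\in C^\circ:\operatorname{dist}(x,\mathcal Z)\ge\beta\ell/4\}$. Then $\hat R_t=\ell$ on $C^\circ$, $R_t\ge\beta\ell/4$ on $E$, and $p_0(C^\circ)\gtrsim\alpha$. Each point of $C^\circ$ lies in a subcube of $C^\circ$ of side $\delta/2\ge4\ell$, and this subcube meets $E$ in volume $\gtrsim1/n$.

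Fix a stage and at most $2^T$ points of $C^\circ$. We claim that, with probability $\gtrsim1$, all their nearest logged states lie in $E$. Let $Y$ be the union of the balls of radius $\sqrt d\,\delta$ around the points. As $\operatorname{vol}Y\lesssim1/n$ and $n$ is large, no logged state falls in $Y\setminus E$ with probability $\gtrsim1$. Condition on this event, under which the states remain independent, and assign $\lfloor n/2^T\rfloor$ of them to each point. With probability $\gtrsim1$, every group hits the part of $E$ in its point's subcube. All nearest states then lie in $Y$, and hence in $E$. This proves the claim.

Starting from $x_0\in C^\circ$, at most $2^s$ simulated states are reachable at stage $s$, and they do not depend on that stage's data. Apply the claim successively at stages $0,\dots,t$. With probability $\gtrsim1$, every reachable state lies in $C^\circ$ and has its nearest logged state in $E$. On this event, every sequence of choices earns at least $\beta\ell/4$. Integrating over $x_0$ gives $\mathbb E|\hat v-v|=\mathbb E\hat v\gtrsim\alpha\ell\gtrsim\alpha\sigma$. ∎
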